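\documentclass[11pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{prob}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cW}{\mathcal W}
\newcommand{\cT}{\mathcal T}
\newcommand{\Ess}{E^{\mathrm{ss}}}
\newcommand{\step}[2]{\par\smallskip\textit{Step #1: #2.}}

\title{Performance Limits of Dynamic Quantizers with Preview\\ for Periodically Time-Varying Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how far the worst-case output error of a dynamic quantizer can be reduced when future inputs are known. The plant is square, linear and periodically time-varying, has relative degree one at each phase, and accepts inputs from an unbounded uniform grid. Without preview, the worst phase sets the optimal error. When the error is counted from time zero, one period of preview is shown to be as good as infinite preview, and the optimum is the covering radius of an explicit lattice. For single-input plants, the least optimum compatible with given instantaneous gains is found exactly. In steady state, the error is bounded below in terms of the geometric mean of the absolute determinants of the gains. The main result is that no finite part of the impulse response yields a better bound: every plant agrees, up to any prescribed lag, with a stable, periodically minimum phase plant of the same period for which a finite preview meets this bound within any prescribed tolerance. The preview needed can far exceed the period. For single-input plants, $L$ steps of preview give no improvement if the gain magnitudes differ by a factor of at most $1+1/L$.
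\end{abstract}

\section{Introduction}\label{sec:intro}

When an actuator accepts only discrete values, a dynamic quantizer selects them so that the plant output stays close to the response to the intended input. In feedforward and repetitive tasks the intended input is known ahead of time, and the quantizer may use its future values.

For linear time-invariant (LTI) plants, \citet{azuma} found the optimal quantizer among those built from a linear filter and a rounding element. For single-input LTI plants, \citet{osqui} proved that the same greedy rule is optimal among all causal quantizers, for an averaged error criterion and a sufficiently large alphabet. Recently, \citet{okajima} solved the problem of \citet{azuma} for linear periodically time-varying (LPTV) plants. The optimal error is then proportional to the largest of the instantaneous gains $C_{k+1}B_k$, so that one bad phase fixes the performance.

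Look-ahead has been used in other forms of quantization, mainly with quadratic criteria. Examples are multistep conversion \citep{quevedo}, trellis-coded quantization \citep{marcellin}, and shaping for convolutional lattice codes \citep{shalvi}. In lattice terms, the greedy rule is successive rounding \citep{babai}, and the basic obstruction to doing better is the determinant bound \citep{lsv}. High-dimensional lattices can cover space almost as efficiently as that bound allows \citep{rogers,liliu}. Those covering results, however, leave the triangular form of the lattice free, do not require shift invariance, and let the encoder see the entire target.

This leaves a question that does not appear to have been considered. Is the dominance of the worst phase a property of the periodic plant, or only of causality? A quantizer with preview might make a deliberate error at a phase of small gain in order to prepare for a phase of large gain. A single-input LTI plant offers no such exchange, and preview will be seen to be useless for it.

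The contributions are as follows. They concern square plants of relative degree one, and optimality is taken over all quantizers with the given preview. First, the optimal error counted from time zero is determined for every such plant when a full period is previewed (Theorem~\ref{thm:period}). For single-input plants, its sharp range for given gains is obtained, along with a threshold at gain ratio two and a closed form for period two (Theorem~\ref{thm:siso}). Second, two lower bounds on the steady-state error are given (Theorem~\ref{thm:lower}). One is the determinant bound, which replaces the largest gain by the geometric mean. The other shows that a single-input plant with nearly equal gains cannot profit from a short preview. Third, and mainly, the geometric mean is shown to be the best bound that any finite number of Markov parameters can give, even for stable, periodically minimum phase plants and finite preview (Theorem~\ref{thm:main}).

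Section~\ref{sec:prelim} formulates the problem, Section~\ref{sec:results} contains the results and an example, Section~\ref{sec:discussion} discusses their scope, and Section~\ref{sec:conclusion} concludes.

\textit{Notation:} The symbol $\|\cdot\|$ denotes the supremum norm of a vector or signal and the induced matrix norm. The $l_1$ norm is $\|\cdot\|_1$, and the spectral norm is $\|\cdot\|_2$. Time intervals consist of integers. A \emph{word} is a finite sequence of integer vectors. A \emph{fundamental domain} is a subset of $\R^m$ that meets each coset of $\Z^m$ exactly once. For a nonsingular $M\in\R^{a\times a}$,
\[
\mu(M):=\max_{t\in\R^a}\min_{v\in\Z^a}\|Mv-t\|
\]
is the covering radius of the lattice $M\Z^a$.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Periodic Plants and Operators}

Consider the plant
\begin{equation}\label{eq:plant}
P:\quad x(k+1)=A_kx(k)+B_kv(k),\qquad y(k)=C_kx(k),\qquad k\ge0,
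\end{equation}
whose matrices have period $N$, and put $G_k:=C_{k+1}B_k$. The following is assumed of every plant in this paper.

\begin{ass}\label{ass:square}
The signals $v$ and $y$ both have dimension $m$, and every $G_k$ is nonsingular.
\end{ass}

A \emph{periodic operator} has the form $(Xw)(k)=\sum_{l\ge0}X_l(k)w(k-l)$ with $m\times m$ coefficients $X_l(k+N)=X_l(k)$. Signals vanish at negative times unless stated otherwise. We write $X\equiv_rY$ if the coefficients of lags $l\le r$ agree. This relation is preserved by products and inverses, and $X$ is invertible when all $X_0(k)$ are. The plant defines the operator $\cP$ whose coefficients are the Markov parameters
\[
\cP_0(k)=G_k,\qquad \cP_l(k)=C_{k+1}A_k\cdots A_{k-l+1}B_{k-l}\quad(l\ge1).
\]
Its restriction to $[0,N)$ is a block lower triangular matrix $D\in\R^{Nm\times Nm}$ with diagonal blocks $G_0,\dots,G_{N-1}$. Define
\[
\bar g:=\prod_{k=0}^{N-1}|\det G_k|^{1/(Nm)}.
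\]
For $m=1$, put $g_k:=|G_k|$, and let $g_{\min}$ and $g_{\max}$ be the extreme values.

The plant is \emph{stable} if $x(k+1)=A_kx(k)$ is exponentially stable. It is \emph{periodically minimum phase} if the zero dynamics
\[
x(k+1)=(A_k-B_kG_k^{-1}C_{k+1}A_k)x(k),
\]
which result from holding the next output at zero, are exponentially stable. These are also the dynamics of $\cP^{-1}$, which then has finite $l_\infty$ gain.

\subsection{Optimal Dynamic Quantizers without Preview}

Let $u$ be the intended input and $y_{\rm ref}$ the response of $P$ to $u$ from the same initial state. The output error is
\[
e(k):=y(k+1)-y_{\rm ref}(k+1)=\bigl(\cP(v-u)\bigr)(k).
\]

\begin{ass}
The applied input satisfies $v(k)\in d\Z^m$ for a given $d>0$.
\end{ass}

The benchmark is the following result.

\begin{lemma}[\citealp{okajima}, Theorem 2]\label{lem:known}
Consider the quantizers that round $u(k)+\mathcal C_k\xi(k)$ componentwise to $d\Z^m$, where $\xi$ is the state of a linear $N$-periodic filter driven by $u$ and $v$, with output matrix $\mathcal C_k$ and $\xi(0)=0$. Over this class, the minimum of $\sup_u\|e\|$ is $\frac d2\max_k\|G_k\|$.
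\end{lemma}

\subsection{Problem Formulation}

A \emph{quantizer with preview} $L\in\{0,1,\dots,\infty\}$ is any map $Q$ from bounded inputs $u$ to $d\Z^m$-valued signals $v$ such that $v(k)$ depends only on the values $u(j)$ with $j\le k+L$. It is called \emph{stable} if $\sup_u\|Q(u)-u\|<\infty$. Its overall and steady-state errors are
\[
E(Q):=\sup_u\sup_{k\ge0}\|e(k)\|,\qquad \Ess(Q):=\sup_u\limsup_{k\to\infty}\|e(k)\|.
\]
The first is the criterion of Lemma~\ref{lem:known}. Let $E_L$ and $\Ess_L$ be their infima over all quantizers with preview $L$. Both are nonincreasing in $L$, and $\Ess_L\le E_L$.

\begin{prob}
Determine how far preview can reduce $E_L$ and $\Ess_L$, and which limits are imposed by the gains $G_k$.
\end{prob}

All errors are proportional to $d$, so the proofs take $d=1$.

\section{Main Results}\label{sec:results}

\subsection{Optimal Quantizer with One Period of Preview}

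\begin{theorem}\label{thm:period}
For every plant,
\[
E_0=\Ess_0=d\max_k\mu(G_k),\qquad E_L=d\,\mu(D)\quad(N-1\le L\le\infty).
\]
These values are attained, by stable quantizers if the plant is periodically minimum phase.
\end{theorem}

\begin{proof}
Write $e(k)=G_k(v(k)-u(k))+\phi(k)$, where $\phi(k)$ is determined by the past. Minimizing over $v(k)$ gives $\|e(k)\|\le\mu(G_k)$. Conversely, if $L=0$, then $\phi(k)$ does not depend on $u(k)$. One can therefore choose $u(k)\in[0,1]^m$ successively so that $G_ku(k)-\phi(k)$ has distance $\mu(G_k)$ from $G_k\Z^m$ for every $k$.

Next, stack the signals over the period $[iN,(i+1)N)$. Then $\mathbf e_i=D(\mathbf v_i-\mathbf u_i)+\boldsymbol\phi_i$, where $\boldsymbol\phi_i$ is determined by earlier periods. The rule
\begin{equation}\label{eq:rule}
\mathbf v_i\in\operatorname*{arg\,min}_{\mathbf v\in d\Z^{Nm}}\|D(\mathbf v-\mathbf u_i)+\boldsymbol\phi_i\|
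\end{equation}
has preview $N-1$ and error at most $\mu(D)$. Since $\boldsymbol\phi_0=0$, a suitable $\mathbf u_0$ forces $\|\mathbf e_0\|\ge\mu(D)$ whatever the preview. Stability follows from $v-u=\cP^{-1}e$.
\end{proof}

The argument for $L=0$ is that of \citet{osqui}, applied phase by phase. For $m=1$ it gives $E_0=g_{\max}d/2$, so any improvement on Lemma~\ref{lem:known} must come from preview. To measure it, define for $s>0$
\begin{equation}\label{eq:floor}
\nu_0(s):=1,\qquad \nu_{k+1}(s):=\left\lfloor\frac{s\,\nu_k(s)}{g_k}\right\rfloor,\qquad s^*:=\min\{s:\nu_N(s)\ge1\}.
\end{equation}
The minimum exists because each $\nu_k$ is nondecreasing and right-continuous, and it satisfies $\bar g\le s^*\le g_{\max}$.

\begin{theorem}\label{thm:siso}
Let $m=1$ and $L\ge N-1$.
\begin{enumerate}
\item[(i)] One has $s^*d/2\le E_L\le g_{\max}d/2$. For any prescribed gains, each bound is attained by a stable, periodically minimum phase plant of order one.
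\item[(ii)] Let $p\in[0,N)$ be the first phase with $g_p=g_{\max}$. If $g_k\ge g_{\max}/2$ for all $k<p$, then $E_L=E_0$. If instead $g_j<g_{\max}/2$ for some $j<p$, and $p$ is the only maximizing phase, then $E_L<E_0$ for almost every choice of the entries of $D$ below the diagonal.
\item[(iii)] If $N=2$, put $\varphi:=C_2A_1B_0/G_1$. Let $\operatorname{gap}_n$ be the largest gap between the points $0,\varphi,\dots,(n-1)\varphi$ on $\R/\Z$, with $\operatorname{gap}_1=1$. Then
\[
E_L=\frac d2\min_{n\ge1}\max\{ng_0,\ g_1\operatorname{gap}_n\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For a target $t\in\R^N$, call a word $(v_0,\dots,v_{k-1})$ $s$-feasible if $|(Dv-t)_j|\le s/2$ for $0\le j<k$. Its feasible next letters are the integers in a closed interval of length $s/g_k$, whose position moves with $t_k$.

(i) Averaged over $t_k\in[0,g_k)$, each feasible word of length $k$ has $s/g_k$ feasible extensions. Hence $t_0,t_1,\dots$ can be chosen successively so that at most $\nu_k(s)$ words of length $k$ are feasible. If $s<s^*$, no word of length $N$ is feasible, which proves the lower bound. The upper bound is $E_0$, and it is attained by $A_k=0$, $B_k=1$, $C_{k+1}=G_k$.

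To attain the lower bound, put $\nu_k:=\nu_k(s^*)\ge1$ and
\[
A_0=0,\quad A_1=\dots=A_{N-1}=1,\qquad B_k=\nu_k,\quad C_{k+1}=G_k/\nu_k\quad(0\le k<N).
\]
The monodromy matrix and the zero dynamics vanish. With $\xi_k:=\sum_{j\le k}\nu_jv_j$, feasibility at level $s^*$ means $\xi_k\in I_k$, where $I_k$ is a closed interval of length $s^*\nu_k/g_k\ge\nu_{k+1}$. Choose an integer $\xi_{N-1}\in I_{N-1}$. For $k=N-1,\dots,1$, choose $\xi_{k-1}\in I_{k-1}$ congruent to $\xi_k$ modulo $\nu_k$. Then $v_0=\xi_0$ and $v_k=(\xi_k-\xi_{k-1})/\nu_k$ form a feasible word.

(ii) Under the first hypothesis, $s<g_{\max}$ implies $\nu_k(s)\le1$ for $k\le p$ and $\nu_{p+1}(s)=0$. Thus $s^*=g_{\max}$.

Under the second, let $s:=\max\{2g_j,\max_{k\ne p}g_k\}<g_{\max}$. For every target there are two distinct $s$-feasible words of length $p$, since there are two choices at phase $j$ and at least one at the other phases before $p$. Their difference $w$ lies in a finite set of nonzero integer vectors that does not depend on the target. For almost every $D$, one has $\sum_{i<p}D_{pi}w_i\notin G_p\Z$ for all nonzero integer $w$. On the finite set, these sums then stay at some distance $\delta>0$ from $G_p\Z$. One of the two words can therefore be extended with error at most $(g_p-\delta)/2$ at phase $p$. Rounding at the later phases gives $2\mu(D)\le\max\{s,g_p-\delta\}<g_{\max}$.

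(iii) The feasible values of $v_0$ include $n=\lfloor s/g_0\rfloor$ consecutive integers, and for some $t_0$ there are no others. Hence every target has a feasible word if and only if $n\ge1$ and $g_1\operatorname{gap}_n\le s$. The formula follows because $\operatorname{gap}_n$ is nonincreasing.
\end{proof}

\begin{remark}
For the gains $(1,n^2)$ with integer $n\ge1$, one has $s^*=n$. A single step of preview can thus reduce the error by an arbitrarily large factor. Iterated rounding of averages, as in \eqref{eq:floor}, is familiar from torus covering problems \citep{mceliece}, and the backward choice of residues resembles asymmetric numeral systems \citep{duda}.
\end{remark}

\subsection{Lower Bounds in Steady State}

The lower bound $d\mu(D)$ uses the first period, for which no preparation is possible, and so it need not hold for $\Ess_L$. The following bounds do. Part (i) is the classical volume argument.

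\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(i)] For every plant and every $L\le\infty$, one has $\Ess_L\ge\bar gd/2$.
\item[(ii)] If $m=1$, $1\le L<\infty$ and $g_{\max}\le(1+1/L)g_{\min}$, then $\Ess_L=g_{\max}d/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $0<s<\bar g$, and let the $u(k)$ be independent and uniform on $[0,1)^m$. Fix $k_0$ and a word on $[0,k_0)$. By successive conditioning, the expected number of its continuations to $[0,t)$ with $\|e(k)\|\le s/2$ on $[k_0,t)$ is $\prod_{k=k_0}^{t-1}s^m/|\det G_k|$. This tends to zero, so almost surely there is no infinite continuation. There are countably many choices of $k_0$ and of the word. Hence for almost every $u$, every integer signal $v$ gives $\|e(k)\|>s/2$ infinitely often.

(ii) The upper bound is $\Ess_0$. Fix $Q$ and $0<s<g_{\max}$, and put $\rho_k:=s/g_k<1+1/L\le2$. Suppose that $u$ has been fixed on $[0,k_0+L)$. It suffices to extend it, with values in $[0,1]$, so that $|e(k)|>s/2$ for some $k\ge k_0$. Indeed, this event depends only on $u$ up to time $k+L$, so the construction can be repeated with $k_0=k+1$.

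\step{1}{Choice of the input}
For $k\ge k_0$, let $\cT_k$ be the set of words on $[k,k+L)$ that keep $|e|\le s/2$ on this interval when appended to the actual outputs $v(0),\dots,v(k-1)$. This set is determined by $u$ on $[0,k+L)$. Put $n=|\cT_k|$. Each word has at most two extensions with $|e(k+L)|\le s/2$. Let $b$ be the number of words with two.

If $n=0$, put $u(k+L)=0$. If $n\ge1$ and $\rho_{k+L}\ge1$, the mean of $b$ over $u(k+L)\in[0,1]$ is $(\rho_{k+L}-1)n<n/L$, so choose $u(k+L)$ with $Lb\le n-1$. If $n\ge1$ and $\rho_{k+L}<1$, then $b=0$. In this case choose $u(k+L)$ so that some word has no extension.

\step{2}{A decreasing potential}
Suppose that $|e(k)|\le s/2$ for all $k\ge k_0$. Then each $\cT_k$ contains the word actually produced. List $\cT_k$ lexicographically. Let $\Phi_k\ge0$ be the sum, over adjacent words, of the first position in $\{1,\dots,L\}$ at which they differ.

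Replace each word by its extensions, using a dummy letter if it has none. This adds $b$ terms equal to $L+1$. Reduce each of the $n+b-1$ terms by one. Then delete the words that end in a dummy letter or do not begin with $v(k)$. A deletion removes a nonnegative term or replaces two such terms by their minimum. Dropping the common first letter leaves $\cT_{k+1}$, so
\[
\Phi_{k+1}\le\Phi_k+Lb-(n-1)\le\Phi_k.
\]
When $\rho_{k+L}<1$, one word has no extension while the actual word has one. Then $n\ge2$ and $b=0$, so $\Phi_{k+1}\le\Phi_k-1$. This happens in every period, contradicting $\Phi_k\ge0$.
\end{proof}

In particular, preview is useless for a single-input plant with equal gain magnitudes, which includes the LTI case.

\subsection{Sharpness of the Geometric-Mean Bound}

Theorems~\ref{thm:siso} and~\ref{thm:lower}(ii) show that integrality can keep the error well above the volume bound. The main result states that no finite set of Markov parameters forces such a gap to persist in steady state for all finite previews.

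\begin{theorem}\label{thm:main}
Let $P$ satisfy Assumption~\ref{ass:square}, let $r\ge0$ be an integer, and let $\varepsilon>0$. There exist a stable, periodically minimum phase, $N$-periodic plant $P'$ with $\cP'\equiv_r\cP$, and a stable quantizer $Q$ with finite preview, such that for the plant $P'$
\[
\Ess(Q)\le(1+\varepsilon)\,\bar g\,\frac d2.
\]
\end{theorem}

Scale the output so that $\bar g=1$. The proof has three ingredients. Lemma~\ref{lem:base} gives a plant on which rounding \emph{backward} in time is nearly optimal. With finite preview, backward rounding can only be done frame by frame, which leaves a mismatch at each junction. Lemma~\ref{lem:free} shows that every frame contains many independent binary choices. Lemma~\ref{lem:focus} gives a weak echo, to be added to the plant, that turns these choices into a prescribed pulse at a later junction. This pulse repairs the mismatch.

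\begin{lemma}\label{lem:base}
Let $0<\lambda<1$ and $\cX:=\lambda^{-1}[-\frac12,\frac12)^m$. There is a periodic operator $F$ with lags $0,\dots,n$, where $n>r$, such that $F\equiv_r\cP^{-1}$, the recursion $Fz=0$ is exponentially stable, and every $F_n(k)\cX$ is a fundamental domain.
\end{lemma}

\begin{proof}
\textit{Step 1: A first-order operator.}
Let $\Theta:=G_{N-1}\cdots G_0$, so that $\det\Theta=\pm1$, and let $\iota$ be the first unit vector. The polynomial
\[
X\mapsto\det[\iota,\ \Theta X\iota,\ \dots,\ (\Theta X)^{m-1}\iota]
\]
is nonzero at some $X\in SL_m(\R)$, namely one for which $\Theta X$ is a signed cyclic permutation matrix. Write this $X$ as a product of elementary shears. The determinant is a nonzero polynomial in the shear parameters, so it is nonzero at some integer values of them. This gives $\Gamma\in SL_m(\Z)$ such that the pair $(\Theta\Gamma,\Theta\Gamma\iota)$ is controllable.

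By pole assignment, there is $f\in\R^m$ such that $\Theta\Gamma(I+\iota f^\top)$ has eigenvalues $1,\dots,1,\det\Theta$. Comparing determinants gives $f^\top\iota=0$, so $I+\iota f^\top$ is unit triangular. Put $U_0:=\Gamma(I+\iota f^\top)$ and $U_1=\dots=U_{N-1}:=I$, extended periodically. Each $U_k[-\frac12,\frac12)^m$ is a fundamental domain, because the image of this cube under a unit triangular matrix is one and $\Gamma\Z^m=\Z^m$. Define
\[
(F^\circ z)(k):=G_k^{-1}z(k)-\sqrt\lambda\,U_kz(k-1).
\]
The recursion $F^\circ z=0$ has monodromy matrix $\lambda^{N/2}\Theta U_0$ and is therefore exponentially stable.

\step{2}{Matching the Markov parameters}
The operator $Y:=\cP^{-1}(F^\circ)^{-1}$ has identity coefficients at lag zero. Modulo $\equiv_r$, periodic operators form a finite-dimensional algebra in which $Y-I$ is nilpotent. For an integer $M\ge1$, let $R$ be the operator with lags at most $r$ that represents $\exp(M^{-1}\log Y)$. Then $R^M\equiv_rY$, $R_0(k)=I$, and $R\to I$ as $M\to\infty$.

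Let $\hat R(\omega)$ be the lifted polynomial matrix of $R$, where $\omega$ stands for a delay of one period. Fix $M$ so that $\|\hat R(\omega)-I\|_2<1$ for $|\omega|\le1$. Let $\mathcal S$ be the delay by $r'$ samples, where $r'>2r$ is a multiple of $N$, and let $R^*$ be the adjoint of $R$ on $l_2(\Z)$. The causal operator $R^{(\kappa)}:=R+\kappa\mathcal SR^*$ satisfies $R^{(\kappa)}\equiv_rR$, and its last coefficient is $\kappa I$ at lag $r'$. On $|\omega|=1$, its lifted matrix is $\hat R+\kappa\omega^{r'/N}\hat R^*$.

If $0\le\kappa<1$, a null vector $x$ of this matrix satisfies $|x^*\hat Rx|=\kappa|x^*\hat Rx|$. Then $x^*\hat Rx=0$, which forces $x=0$. Thus $\det\hat R^{(\kappa)}$ has no zeros on the unit circle. It has none in the disk for $\kappa=0$, so by the argument principle it has none for any $\kappa\in[0,1)$. Hence $R^{(\kappa)}z=0$ is exponentially stable.

Take $\kappa=\lambda^{1/(2M)}$ and $F:=(R^{(\kappa)})^MF^\circ$. This is a cascade of stable recursions, and $F\equiv_rYF^\circ=\cP^{-1}$. Its last coefficient is $F_n(k)=-\lambda U_k$, with $n=Mr'+1$.
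\end{proof}

Fix $c\ge1$ with $\sum_l\|F_l(k)\|\le\lambda c$ for all $k$. Given a real signal $\tilde u$, call a word $v$ on $[a,b)$ \emph{admissible} if there is a \emph{path} $z:[a-n,b)\to\cX$ with
\[
(Fz)(k)=v(k)-\tilde u(k)\qquad(a\le k<b).
\]
In that case $\|v-\tilde u\|\le c/2$ on $[a,b)$. The first $n$ and the last $n$ values of $z$ are its \emph{initial} and \emph{final states}, and both lie in $\cX^n$.

Every point of $\cX^n$ is the final state of some path. Indeed, for $k=b-1,\dots,a$, Lemma~\ref{lem:base} gives a unique $z(k-n)\in\cX$ that makes $(Fz)(k)+\tilde u(k)$ integral. This procedure is called \emph{backward rounding}.

\begin{lemma}\label{lem:free}
For every $\delta>0$, there are an integer $\ell\ge n$, a number $\alpha>0$, and a finite set $\cW$ of nonzero words of length $\ell$ with the following property. For any $\tilde u$ and any $q\ge1$ consecutive blocks of length $\ell$, there exist $\zeta_0,\dots,\zeta_q\in\cX^n$, words $v_0,\dots,v_{q-1}$, a word $w\in\cW$, and a set $S\subset[0,q)$ with $|S|\ge\alpha q$, such that on block $j$ the word $v_j$, and also $v_j+w$ if $j\in S$, has a path with initial state within $\delta$ of $\zeta_j$ and final state within $\delta$ of $\zeta_{j+1}$.
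\end{lemma}

\begin{proof}
Partition $\cX^n$ into $K$ cells of diameter at most $\delta$. Let $\ell\ge n$ be a multiple of $N$ with $\lambda^{-m\ell}\ge2K^2$. For a fixed word on the $q$ blocks, the final state is an affine function of the initial state. Its linear part is a product of block companion matrices, with absolute determinant
\[
\prod_k|\det G_k|\,|\det F_n(k)|=\lambda^{mq\ell}.
\]
Since every final state in $\cX^n$ occurs, comparing volumes shows that at least $\lambda^{-mq\ell}$ words are admissible.

Select one path for each of them, and record the cells of its states at the $q+1$ block boundaries. There are at most $K^{q+1}\le K^{2q}$ records, so at least $2^q$ words share one record. Take $\zeta_j$ in its $j$th cell, and let $V_j$ be the set of $j$th blocks of these words. Then $\prod_j|V_j|\ge2^q$ and $|V_j|\le\Lambda:=(c+1)^{m\ell}$. Hence at least $q/\log_2\Lambda$ of the sets $V_j$ contain two distinct words. The difference of two such words lies in the set $\cW$ of nonzero words of length $\ell$ and norm at most $c$. One difference $w$ occurs for at least $\alpha q$ indices, where $\alpha:=1/(|\cW|\log_2\Lambda)$.
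\end{proof}

In the next lemma, an $\R^m$-valued signal is identified with a scalar sequence by placing component $i\in[0,m)$ of time $k$ at position $mk+i$. Convolution with a scalar sequence supported on nonnegative positions is then a causal time-invariant matrix filter. The proof combines a matched filter \citep{turin} with randomized rounding \citep{raghavan}. The difficulty is that one filter must serve every set $S$, since $S$ depends on the input. This is overcome by letting the time of the pulse depend on $S$.

\begin{lemma}\label{lem:focus}
Fix $\ell,\alpha,\cW$ as above and $\theta\in(0,1)$. For all sufficiently large $q$, with $T:=q\ell$, there is a scalar sequence $h$ supported in $[0,2mT)$ whose convolution operator has $l_2$ gain at most $\theta$ and which has the following property. Let $w\in\cW$ and $S\subset[0,q)$ with $|S|\ge\alpha q$. For all but fewer than $T/2$ times $\tau\in[T,2T)$, every signal $p$ supported in $[\tau,\tau+n)$ with $\|p\|\le c$ admits signs $\sigma_j\in\{\pm\frac12\}$ such that
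\[
\|h*\Delta-p\|\le\theta,\qquad \Delta(k):=\sum_{j\in S}\sigma_jw(k-j\ell).
\]
\end{lemma}

\begin{proof}
We use the inequality of \citet{mcdiarmid}: if a function of $J$ independent variables changes by at most $b$ when one variable is changed, then it deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/(Jb^2))$.

\step{1}{Approximate deconvolution}
The Fourier transform of a nonzero finite sequence vanishes at only finitely many frequencies, so its shifts span a dense subspace of $l_2(\Z)$. Each $w\in\cW$ thus has a finitely supported approximate convolution inverse of any accuracy in $\|\cdot\|$. Combine $mn$ shifts of one with accuracy $\theta/(3mnc)$. This gives an integer $\Omega$, independent of $q$, such that $\|w\|_1\le\Omega$ and every $p$ as in the statement admits a scalar sequence $f$ with
\begin{equation}\label{eq:deconv}
\operatorname{supp}f\subset[m\tau-\Omega,m\tau+\Omega],\qquad\|f\|_1\le\Omega,\qquad\|w*f-p\|\le\theta/3.
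\end{equation}

\step{2}{The filter}
Let $\chi(t)$, $0\le t<2mT$, be independent uniform signs $\pm1$, and put $\chi(t)=0$ elsewhere. Define $a_t(j):=\chi(t-jm\ell)$ for $0\le j<q$. The vector $a_t$ vanishes unless $0\le t<3mT$, and all its entries are $\pm1$ when $mT\le t<2mT$. Consider the sums
\begin{equation}\label{eq:corr}
\sum_{j=0}^{q-1}a_{t_1}(j)a_{t_2}(j)a_{t_3}(j)a_{t_4}(j),\qquad\sum_t\chi(t)\chi(t+l),
\end{equation}
where $\{t_1,t_2\}$ and $\{t_3,t_4\}$ are distinct two-element sets and $l\ne0$. Each sum has mean zero, because in every term some argument of $\chi$ occurs only once. Flipping one sign changes a sum by at most $8$. A sum therefore exceeds $q^{2/3}$ in magnitude with probability at most $2\exp(-q^{1/3}/(64m\ell))$. Only $O(q^4)$ of the sums are not identically zero. For large $q$, we can thus fix $\chi$ so that all of them have magnitude at most $q^{2/3}$.

Put $\eta:=q^{-9/10}$ and $h:=\eta\chi$. By the second family in \eqref{eq:corr}, the squared magnitude of the Fourier transform of $h$ is at most $\eta^2(2mT+4mTq^{2/3})=O(q^{-2/15})$. This gives the bound on the $l_2$ gain.

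\step{3}{Most times are usable}
Let $\Psi(t,t'):=\sum_{j\in S}a_t(j)a_{t'}(j)$ and $\gamma:=\alpha\theta/(3\Omega^2)$. Call a two-element set $\{t,t'\}$ bad if $|\Psi(t,t')|>\gamma q$, and suppose that there are $J\ge1$ bad sets. Add the corresponding vectors $(a_t(j)a_{t'}(j))_{0\le j<q}$, each multiplied by the sign of $\Psi(t,t')$, and take the inner product with the indicator of $S$. The Cauchy--Schwarz inequality and the first family in \eqref{eq:corr} give
\[
J\gamma q\le\sqrt q\,\sqrt{Jq+J^2q^{2/3}},\qquad\text{that is,}\qquad\gamma^2\le J^{-1}+q^{-1/3}.
\]
Hence $J\le2/\gamma^2$ for large $q$. Discard $\tau$ if $[m\tau-\Omega,m\tau+\Omega]$ meets a bad set or is not contained in $[mT,2mT)$. The number of discarded times is bounded independently of $q$ and $S$, so it is less than $T/2$ for large $q$.

\step{4}{Choice of the signs}
Let $\tau$ be a remaining time, and take $f$ from \eqref{eq:deconv}. For $\beta\in\R^S$, put $\phi_\beta(t):=\eta\sum_{j\in S}\beta_ja_t(j)$, so that $h*\Delta=w*\phi_\sigma$. Choose
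\[
\beta_j:=\frac1{\eta|S|}\sum_{t'}f(t')a_{t'}(j),\qquad\text{so that}\qquad\phi_\beta(t)=\frac1{|S|}\sum_{t'}f(t')\Psi(t,t').
\]
For $t'\in\operatorname{supp}f$, one has $\Psi(t',t')=|S|$ and $|\Psi(t,t')|\le\gamma q$ for all $t\ne t'$. Therefore
\[
\|\phi_\beta-f\|\le\Omega\gamma/\alpha=\theta/(3\Omega).
\]
Moreover, $|\beta_j|\le\Omega/(\alpha q^{1/10})\le\frac12$ for large $q$. Choose $\sigma_j\in\{\pm\frac12\}$ independently with means $\beta_j$. For each of the $3mT$ relevant values of $t$, the probability that $|\phi_\sigma(t)-\phi_\beta(t)|>\eta q^{2/3}$ is at most $2\exp(-2q^{1/3})$. For large $q$, some choice thus has $\|\phi_\sigma-\phi_\beta\|\le\eta q^{2/3}\le\theta/(3\Omega)$. Convolving with $w$ and using \eqref{eq:deconv} gives $\|h*\Delta-p\|\le\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{Step 1: The plant.}
Choose $\lambda\in(0,1)$ with $1/\lambda\le1+\varepsilon/2$, and take $F$ from Lemma~\ref{lem:base}. Let $c_0$ be the $l_\infty$ gain of $F^{-1}$. Choose $\delta>0$ and $\theta\in(0,1)$ with $c_0(2\theta+2c\delta)\le\varepsilon/4$. Apply Lemma~\ref{lem:free}, and then Lemma~\ref{lem:focus} with $q$ even. Let $\cH$ be convolution with $h$ followed by a delay of $7T/2$ samples, and define
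\[
\cP':=F^{-1}(I+\cH).
\]
Since $7T/2>r$, one has $\cP'\equiv_r\cP$.

Realize $\cP'$ in the form \eqref{eq:plant}, with the last $n$ outputs and finitely many past inputs as the state. This plant is $N$-periodic, and it is stable because $Fz=0$ is. In its zero dynamics, the stored outputs vanish after $n$ steps, and the input then obeys $(I+\cH)v=0$. This recursion is exponentially stable because $\cH$ is a time-invariant finite impulse response filter of $l_2$ gain less than one. Hence $P'$ is periodically minimum phase.

\step{2}{The quantizer}
Time is divided into frames $[\tau_i,\tau_{i+1})$, where
\begin{equation}\label{eq:frames}
2iT\le\tau_i<2iT+T/2,
\end{equation}
and $\tau_0=0$, $\tau_1=2T$, $\tau_2=4T$. Each frame has length strictly between $3T/2$ and $5T/2$. Its last $T$ samples form $q$ blocks, and the rest is called its head. Every head and every block has length at least $n$.

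The quantizer builds a nominal signal $\bar v$ frame by frame, and sets
\[
\tilde u:=u-\cH(\bar v-u).
\]
The delay in $\cH$ exceeds the length of a frame. On frame $i$, the signal $\tilde u$ therefore depends only on $u$ before time $\tau_{i+1}$ and on $\bar v$ in earlier frames. Stage $i=0,1,\dots$ consists of the following operations, with all choices made by a fixed rule.
\begin{enumerate}
\item[(a)] Apply Lemma~\ref{lem:free} to the blocks of frame $i$, obtaining $\zeta^i_j$, $v^i_j$, $w_i$ and $S_i$. On block $j$, put $\bar v:=v^i_j+\frac12w_i$ if $j\in S_i$, and $\bar v:=v^i_j$ otherwise. On the head, define $\bar v$ by backward rounding from the final state $\zeta^i_0$. Let $\zeta^i_{\rm in}$ be the resulting initial state.
\item[(b)] Translate Lemma~\ref{lem:focus} to these blocks and include the delay in $\cH$. Its range of pulse times becomes $[\tau_{i+1}+7T/2,\tau_{i+1}+9T/2)$. This range contains all $T/2$ values that \eqref{eq:frames} allows for $\tau_{i+3}$. Choose as $\tau_{i+3}$ one that is not exceptional for $w_i$ and $S_i$.
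\item[(c)] If $i\ge3$, let $\psi_i$ be the signal that equals $\zeta^{i-1}_q-\zeta^i_{\rm in}$ on $[\tau_i-n,\tau_i)$ and vanishes elsewhere. Let $p_i$ equal $F\psi_i$ on $[\tau_i,\tau_i+n)$ and vanish elsewhere. Then $\|p_i\|\le c$. By the choice of $\tau_i$ at stage $i-3$, Lemma~\ref{lem:focus} gives a signal $\Delta_{i-3}$, equal to $\pm\frac12w_{i-3}$ on the blocks $S_{i-3}$ of frame $i-3$ and zero elsewhere, such that
\begin{equation}\label{eq:pulse}
\|\cH\Delta_{i-3}-p_i\|\le\theta.
\end{equation}
\end{enumerate}
The output is $v:=\bar v+\sum_i\Delta_i$, which is integer-valued. No stage uses the signs chosen at another stage, so the construction is not circular. Frame $i$ of $v$ is fixed at stage $i+3$, which reads $u$ only before time $\tau_{i+4}$. The preview is thus at most $9T$.

\step{3}{The error}
On every head and block, $v$ is admissible and has a path as described above. Let $z(k)\in\cX$ be the value at time $k$ of the path belonging to the head or block that contains $k$.

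Consider such a piece, starting at time $a\ge\tau_3$. Its mismatch is the final state of the preceding path minus the initial state of its own path, placed on $[a-n,a)$. On the piece, $Fz-(v-\tilde u)$ equals $F$ applied to the mismatch. At the start of a block, the mismatch has norm at most $2\delta$. At $a=\tau_i$, it is within $\delta$ of $\psi_i$. Consequently,
\begin{equation}\label{eq:z}
\Bigl\|\Bigl(Fz-(v-\tilde u)-\sum_{i\ge3}p_i\Bigr)(k)\Bigr\|\le2c\delta\qquad(k\ge\tau_3).
\end{equation}
The actual error $e=\cP'(v-u)$ satisfies
\begin{equation}\label{eq:e}
Fe=(I+\cH)(v-u)=v-\tilde u+\sum_{i\ge0}\cH\Delta_i.
\end{equation}
The signal $\cH\Delta_i-p_{i+3}$ is supported in an interval of length $3T$ that starts at $\tau_{i+1}+5T/2$. These starting times are more than $3T/2$ apart, so at most two of the intervals contain any given time. From \eqref{eq:pulse}--\eqref{eq:e}, it follows that $\|(F(e-z))(k)\|\le2\theta+2c\delta$ for $k\ge\tau_3$. Exponential stability now gives
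\[
\limsup_{k\to\infty}\|e(k)\|\le\frac1{2\lambda}+c_0(2\theta+2c\delta)\le\frac{1+\varepsilon}2.
\]
Finally, the right-hand side of \eqref{eq:e} has norm at most $3c/2+2\theta$ for every $u$. Since $(I+\cH)^{-1}$ has finite $l_\infty$ gain, the quantizer is stable.
\end{proof}

\subsection{Dependence on the Markov Parameters}

The value in Lemma~\ref{lem:known} involves only the coefficients of lag zero. This property extends to every finite preview. Here the definitions of $E_L$ and $\Ess_L$ are applied to arbitrary periodic operators with nonsingular $G_k$.

\begin{lemma}\label{lem:local}
If $L<\infty$ and $\cP\equiv_L\cP'$, then $\cP$ and $\cP'$ have the same $E_L$ and the same $\Ess_L$.
\end{lemma}

\begin{proof}
Let $Q'$ be a quantizer with preview $L$ for $\cP'$. Replacing it by $u\mapsto\lfloor u\rfloor+Q'(u-\lfloor u\rfloor)$ extends it to unbounded inputs without increasing either error. The operator $Y:=I-(\cP')^{-1}\cP$ has only lags greater than $L$. The equations $u'=u+Y(v-u)$ and $v=Q'(u')$ therefore define recursively a quantizer $u\mapsto v$ with preview $L$. It satisfies $\cP(v-u)=\cP'(v-u')$. Exchanging the two operators completes the proof.
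\end{proof}

\begin{corollary}\label{cor:generic}
Fix the gains $G_k$, and give the space of all remaining coefficients $(\cP_l(k))_{l\ge1,\,0\le k<N}$ the product topology. Then $\lim_{L\to\infty}\Ess_L=\bar gd/2$ on a dense $G_\delta$ subset of this space.
\end{corollary}

\begin{proof}
Take $P'$ and $Q$ from Theorem~\ref{thm:main}, and let $L$ be the preview of $Q$. Since $Q$ is stable, a small change in the coefficients of lags $1,\dots,L$ changes its error by a uniformly small amount. By Lemma~\ref{lem:local}, the later coefficients do not affect $\Ess_L$. Thus $\cP'$ is an interior point of the set on which $\lim_L\Ess_L\le(1+2\varepsilon)\bar gd/2$. Every finite list of coefficients belongs to some plant, and $r$ is arbitrary, so this interior is dense. Intersect over $\varepsilon=1,\frac12,\frac13,\dots$, and apply Baire's theorem and Theorem~\ref{thm:lower}(i).
\end{proof}

\subsection{Numerical Example}

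Let $d=2$ and $N=2$, with
\[
A_0=0,\quad A_1=1,\quad B_0=1,\quad B_1=3,\quad C_0=3,\quad C_1=1,\qquad D=\begin{bmatrix}1&0\\3&9\end{bmatrix}.
\]
The causal optimum is $E_0=9$. In Theorem~\ref{thm:siso}(iii), $\varphi=1/3$ and the minimum occurs at $n=3$, so $E_1=3$. This equals $\bar gd/2$, and no further improvement is possible even in steady state. For $u(0)=0$ and $u(1)=0.9$, the greedy causal quantizer produces $(0,0)$, with errors $(0,-8.1)$. The rule \eqref{eq:rule} produces $(2,0)$, with errors $(2,-2.1)$.

Table~\ref{tab} compares the three limits for several gain patterns. The last row has the gains of the example of \citet{okajima}. For that example, no preview lowers $E$ (Theorem~\ref{thm:siso}(ii)), and one step of preview does not lower $\Ess$ (Theorem~\ref{thm:lower}(ii)).

\begin{table}[ht]
\centering
\caption{Limits for $d=2$. The last two columns are optimized over all plants with the stated gains and over all finite previews.}\label{tab}
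\begin{tabular}{lccc}
\toprule
Gains & $E_0=g_{\max}$ & $\min E_L=s^*$ & $\inf\Ess_L=\bar g$\\
\midrule
$(1,9)$ & $9$ & $3$ & $3$\\
$(9,1)$ & $9$ & $9$ & $3$\\
$(1,2,5)$ & $5$ & $2.5$ & $10^{1/3}\approx2.154$\\
$(1,1,0.5)$ & $1$ & $1$ & $2^{-1/3}\approx0.794$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

For single-input plants, the three limits use the gains in different ways. The causal limit sees only the largest gain. The limit $s^*$ depends on their order, since preparation must come before the phase that needs it. The steady-state limit sees only their product. Theorems~\ref{thm:lower}(i) and~\ref{thm:main} also apply to multivariable LTI plants, where the relevant quantity is $|\det CB|^{1/m}$ in place of $\|CB\|$.

Theorem~\ref{thm:main} is a sharpness result and does not say that a given plant approaches the geometric mean. For $A_k=0$, for instance, $\Ess_L=E_0$ for all $L$. The plant constructed in the proof has high order, and no attempt was made to keep its preview or its transient small. Likewise, the topology in Corollary~\ref{cor:generic} is weak, and that result makes no claim about typical plants of a fixed order. The rule \eqref{eq:rule}, by contrast, applies to every plant and requires one closest-vector computation in dimension $Nm$ per period.

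\section{Conclusion}\label{sec:conclusion}

For square LPTV plants of relative degree one, preview can remove the dominance of the worst phase. When the error is counted from time zero, one period of preview is optimal, and for single-input plants the recursion \eqref{eq:floor} gives the best value that the gains allow. In steady state, the geometric mean of the gains gives a universal lower bound. This bound can be approached with finite preview by stable, periodically minimum phase plants having any prescribed finite set of Markov parameters.

Open problems include the value of $\Ess_L$ for a general given plant, the sharp form of the ratio $1+1/L$ in Theorem~\ref{thm:lower}(ii), and the gain patterns for which a finite preview can attain the geometric mean exactly.

\end{document}
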